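# Cohesion, Effort, and Structural Balance

Claude

*Autonomous unpublished manuscript*

### Counterexamples to a threshold characterization, and a partial repair

**Abstract.** Allmis (2024) states that two thresholds on the effectiveness of cohesion determine whether ideological agents form two cliques, more than two cliques, or overlapping alliances. We show that this characterization is false, already in the model's Tullock specification in ratio form. However effective cohesion is, there are games with no two-clique equilibrium, games with a three-clique equilibrium, and games in which overlapping and two-clique equilibria coexist. For the same specification, we give a short proof of a weaker statement. If the effort cost is below a quarter of the contest exponent and the population is large enough, the split at the median is an equilibrium once the effectiveness of cohesion exceeds an explicit threshold. If the effort cost is above that bound, no split into a left and a right clique is an equilibrium.

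**Keywords:** Networks, Cohesion, Structural Balance, Contests

**JEL Classification Numbers:** C72, D74, D85

## 1 Introduction

Political factions gain from having allies who share their opponents. One might expect a strong enough motive of this kind to divide society into two camps. Allmis (2024) studies the question in a model where agents choose which ideologies to *tolerate* and how much effort to put into their alliances. An agent's benefit from a dispute rises with her *cohesion*, the number of her allies who also oppose her rival.

The main result of that paper, its Proposition 2, classifies the equilibrium network by the effectiveness of cohesion, $\underline\delta$. It asserts that there are thresholds $\delta^*\le\delta^{**}$ such that the network consists of two cliques if $\underline\delta\ge\delta^{**}$, consists of more than two cliques if $\delta^*\le\underline\delta<\delta^{**}$, and is an overlapping society otherwise.

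**This statement is false, so we cannot offer a proof of it at full strength.** We disprove it and prove a weaker version. The shortest counterexample has five players and sharply diminishing returns to cohesion. Two members of the larger clique then prefer to secede, because they gain an opponent and give up little cohesion. Making cohesion more effective only strengthens this incentive.

What survives is an existence result for the ratio-form Tullock contest with exponent $\phi$. If the effort cost is below $\phi/4$, the population is large, and cohesion is effective enough, then *some* equilibrium has two cliques. The proof consists of one count for deviations that change alliances and one inequality for deviations that do not. We also show that the bound $\phi/4$ is sharp for left–right splits, that the condition on the population cannot be dropped, and that "some" cannot be replaced by "every".

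The model is due to Allmis (2024), as is the idea of comparing large cohesion benefits with bounded costs. We use none of that paper's results. The link technology builds on Cabrales, Calvó-Armengol and Zenou (2011), in whose model total link weight equals own effort. We use this identity repeatedly. Bilateral equilibrium comes from Goyal and Vega-Redondo (2007), the contest from Tullock (1980), and the notions of balance from Cartwright and Harary (1956) and Davis (1967). Hiller (2017) derives balance in a different game of signed network formation. Huremović (2020) shows that contest networks can fail to be stable because two rivals gain by jointly withdrawing effort. Our bound on the effort cost uses a local version of that deviation.

Section 2 recalls the model. Section 3 gives the existence result, and Section 4 the counterexamples. Section 5 discusses their scope, and Section 6 concludes. The proofs are in the appendices.

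## 2 The model

**Players:** The players $N=\{1,\dots,n\}$ have types $0=\theta_1<\dots<\theta_n=1$.

**Strategies:** Player $i$ chooses an effort $x_i\ge0$ and an interval $[\underline t_i,\bar t_i]\subseteq[0,1]$ containing $\theta_i$. She *tolerates* the set $K_i$ of players whose types lie in this interval.

**Network formation:** If $i$ and $j$ tolerate each other and $x_ix_j>0$, then

$$g_{ij}=\min\Big\{1,\ \frac{x_ix_j}{\sum_{l\in K_i\cup K_j}x_l}\Big\}.$$

Otherwise $g_{ij}=0$. The case $i=j$ is included. The *strength* of $i$ is $\lambda_i=\sum_jg_{ij}$.

**Network definitions:** Let $N_i=\{j:g_{ij}>0\}$ be the set of *allies* of $i$, and let $k_i=|N_i|$. This set contains $i$ if $x_i>0$ and is empty otherwise. Her *opponents* are $O_i=N\setminus(N_i\cup\{i\})$.

A *clique* is a set $C$ with $N_i=C$ for all $i\in C$. A network is *segregated* if it is partitioned into cliques, and an *overlapping society* otherwise. It exhibits *strong structural balance* if it consists of exactly two cliques. It is *ordered* if both interval endpoints are nondecreasing in the player's type.

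**Benefits:** Put $y_{ij}=|N_i\setminus N_j|$. The cohesion of $i$ against an opponent $j$ is $(y_{ij}-\varepsilon)^+$, where $\varepsilon\in\{0,1\}$. The formula for cohesion in Allmis (2024) counts $i$ herself ($\varepsilon=0$), while the range stated there does not ($\varepsilon=1$). All our results hold under both conventions.

We use the ratio form of that paper's Definition 1. For $\phi\in(0,1]$ and $\alpha,\beta>0$, let

$$p(u,v)=\frac{u^\phi}{u^\phi+v^\phi}-\frac12,\qquad w(y)=\beta\big((y-\varepsilon)^+\big)^\alpha,$$

with $p(0,0)=0$. For $c,\tau>0$, utility is $u_i=V_i+R_i$, where

$$V_i=\sum_{j\in O_i}w(y_{ij}),\qquad R_i=\sum_{j\in O_i}p(\lambda_i,\lambda_j)-cx_i-\tau\big[(\theta_i-\underline t_i)^2+(\bar t_i-\theta_i)^2\big].$$

The *effectiveness of cohesion* is

$$\underline\delta=\beta\min_{1\le y\le n-2}\big[y^\alpha-(y-1)^\alpha\big].$$

For fixed $n$ and $\alpha$, it is a positive multiple of $\beta$.

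The function $p$ satisfies $|p|\le\frac12$ and $p(u,v)=-p(v,u)$. It is increasing and concave in $u$, and decreasing and convex in $v$. For $u,v>0$, its derivative in $u$ satisfies

$$u\,p_1(u,v)=\frac{\phi\,(u/v)^\phi}{\big(1+(u/v)^\phi\big)^2}\le\frac\phi4. \tag{1}$$

A *deviation* is a change of strategy by a set $D$ of one or two players. Primes denote values after it. A profile is a *bilateral equilibrium* (BE) if no player gains by deviating alone, and whenever one of two joint deviators strictly gains, the other strictly loses.

## 3 Equilibrium characterization

Say that a deviation *keeps alliances* if it leaves every set $N_l$ unchanged. Tolerance costs lie in $[0,\tau]$ and $|p|\le\frac12$, so any deviation raises $R_i$ by less than $n+cx_i+\tau$. Hence a profile is a BE if it meets the following two conditions.

**(C1)** Every deviation that changes alliances lowers $V_i$ by at least $n+cx_i+\tau$ for some deviator $i$.

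**(C2)** No deviation that keeps alliances raises the deviators' total utility.

Our candidates are *block profiles*. The players are partitioned into at least two blocks of consecutive players. Each player chooses the smallest interval containing her block's types, and an effort equal to its size. Every block is then a clique whose links have weight one. The first lemma deals with (C1).

**Lemma 1.** *Let $\sigma=\min\{\alpha,1\}$. Consider a block profile with two blocks, of sizes $a$ and $b$, such that*

$$\sigma b\ge3a^{1-\sigma}\quad\text{and}\quad\sigma a\ge3b^{1-\sigma}. \tag{2}$$

*Every deviation that changes alliances lowers $V_i$ by at least $\frac23\underline\delta$ for some deviator $i$.*

Dropping an ally creates one new dispute but weakens the player in all her existing disputes. Condition (2) makes the second effect dominate. For $\alpha\ge1$, it says only that each block has at least three members.

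To deal with (C2), put

$$\underline k=\min_ik_i,\qquad M=\min\big\{(n-k_i-1)\,p_1(k_i,k_l):\ i\in N,\ l\in O_i\big\}.$$

**Lemma 2.** *A block profile satisfies (C2) if $1/\underline k\le c\le M-1/\underline k$.*

The upper bound deters players from cutting effort. The lower bound deters two opponents from helping each other by raising effort and congesting their own cliques. Together, the lemmas give the first part of our existence result.

**Proposition 1.** *Fix $\alpha>0$, $\phi\in(0,1]$ and $c>0$.*

*(i) If $c<\phi/4$, there is $n_0=n_0(\alpha,\phi,c)$ with the following property. For all $n\ge n_0$, all types, all $\tau>0$ and all*

$$\underline\delta\ge2(n+\tau),$$

*every block profile with two blocks whose sizes differ by at most two is a BE. In particular, some BE exhibits strong structural balance.*

*(ii) If $c>\phi/4$, no BE network consists of two cliques of consecutive players, whatever $n$, $\beta$, $\tau$ and the types are.*

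Part (i) yields at least two equilibria with different networks. The uniqueness claim in Proposition 1 of Allmis (2024) therefore fails as well.

## 4 Cohesion without two camps

We next show that highly effective cohesion does not determine the shape of the network.

**Proposition 2.** *Fix any types and any $\tau>0$. In each case below, the conclusion holds for all sufficiently large $\beta$, and hence for all sufficiently large $\underline\delta$.*

*(i) Let $n\ge5$ and $(n-3)n^\alpha<n-2$, for example $n=5$ and $\alpha=\frac14$. Let $\phi$ and $c$ be arbitrary. Then no BE exhibits strong structural balance.*

*(ii) Let $n=15$, $\alpha=(5-\varepsilon)/10$, $\phi=1$ and $c\in[\frac15,\frac14]$. Then some BE network consists of three cliques.*

*(iii) Let $\alpha=2$, $\phi=1$, $c=1/5000$ and $n=11m$, with $m$ a sufficiently large integer. Then some BE network is an ordered overlapping society, and another consists of two cliques.*

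By (i), no finite $\delta^{**}$ guarantees even one two-clique equilibrium in general. Part (i) also shows that $n_0$ must depend on $\alpha$. By (ii), more than two cliques can persist however effective cohesion is.

Part (iii) exhibits two of the three regimes in a single game. No thresholds can therefore classify all equilibria, even if they may be infinite or depend on every parameter. Part (iii) also refutes the weaker claim that effective enough cohesion forces segregation.

## 5 Discussion

**The original argument:** The proof in Allmis (2024) considers an extremist who drops her most distant ally from a clique of size $n-1$, and notes that she saves a bounded tolerance cost. However, the dropped ally becomes an opponent. The new dispute can yield a cohesion benefit, which also grows with $\beta$. Moreover, the stability of one network would not exclude others.

**Who is in dispute:** We sum benefits over opponents, as the text of Allmis (2024) prescribes. The displayed utility there can also be read as summing over the players whom $i$ does not tolerate. Propositions 1(i) and 2 hold under this reading too.

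Indeed, it can only lower $V_i$, preserves the bound on $R_i$, and changes nothing for a player who tolerates only allies. This covers our equilibrium profiles and the secession used for Proposition 2(i), and it preserves (C1). A deviation that keeps alliances is evaluated as before, unless a deviator tolerates an opponent. In that case she forfeits at least $w(2)\ge\underline\delta$, which exceeds any gain in $R_i$ for the stated ranges of $\underline\delta$.

**Scope:** We do not classify the equilibria for low or intermediate $\underline\delta$, and Proposition 1 leaves the case $c=\phi/4$ open. We also do not examine the comparative statics in Allmis (2024), which are stated in terms of $\delta^*$ and a unique equilibrium.

## 6 Conclusion

In the ratio-form model, highly effective cohesion sustains two camps when the population is large and the effort cost is below $\phi/4$. It does not force them to form. For suitable parameters, three cliques or overlapping alliances remain stable however much cohesion is worth.

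## Appendix A: Proofs

Call a profile *saturated* if $K_i=N_i$ for all $i$, each interval is the smallest one containing the types in $N_i$, and all links have weight one. Block profiles are saturated.

In a saturated profile, non-deviators tolerate only their allies. A new link can therefore form only between two deviators. Links between non-deviators never disappear.

**Proof of Lemma 1.** Call the blocks $A$ and $B$. If $a\le b$, then (2) gives $a\ge3a^{1-\sigma}$. By symmetry, $a^\sigma,b^\sigma\ge3$ in all cases.

For a deviator $i\in A$, measure payoffs in units of $w(a)/a^\sigma$, and proceed symmetrically for $B$. One unit is worth at least $(a-1)\underline\delta/a\ge\frac23\underline\delta$, so it suffices to find a deviator who loses one unit. Initially $V_i=ba^\sigma$.

Since $w(y)/y^\sigma$ is nondecreasing, $w(y)\le y^\sigma\le y$ for integers $1\le y\le a$. Concavity of $y^\sigma$ and (2) then give

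$$w(a-t)\le a^\sigma-\sigma a^{\sigma-1}t\le a^\sigma-\frac{3t}b\qquad(0\le t<a). \tag{A-1}$$

A deviator with zero effort has $V_i'=0$ and loses more than one unit. So assume all efforts stay positive. If $i$ loses a non-deviating ally $l$, then $N_i'\setminus N_l'\subseteq D$, so this new dispute yields at most $2$.

**Case 1:** No link forms between $A$ and $B$. Choose a deviator who loses the most allies, say $i\in A$, who loses $t\ge1$. If one of these is the other deviator $j$, then $y'_{ij}\le|A\setminus N_j'|\le t$. By (A-1),

$$V_i'\le b\Big(a^\sigma-\frac{3t}b\Big)+2(t-1)+\max\{2,t\}\le ba^\sigma-1.$$

**Case 2:** Deviators $i\in A$ and $j\in B$ become allies. If no other link changes, then $V_i'=(b-1)a^\sigma\le ba^\sigma-1$. Otherwise one of them, say $i$, loses $t\ge1$ allies, so $k_i'=a-(t-1)$. By (A-1) and $b\ge3$,

$$V_i'\le(b-1)\Big(a^\sigma-\frac{3(t-1)}b\Big)+2t\le(b-1)a^\sigma+2\le ba^\sigma-1.\qquad\blacksquare$$

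**Proof of Lemma 2.** We begin with a bound that holds at any saturated profile in which everyone has an opponent. Take a deviation that keeps alliances. It leaves each $V_i$ unchanged and lowers no tolerance cost. Put

$$e_l=k_l-\lambda_l'\ge0,\quad d_i=(x_i'-x_i)^+,\quad e=\sum_{i\in D}e_i,\quad d=\sum_{i\in D}d_i,\quad E=\sum_{i\in D}\sum_{l\in O_i\setminus D}e_l.$$

For $i\in D$ and $l\in O_i\setminus D$, concavity in the first argument gives

$$p(\lambda_i',k_l)-p(k_i,k_l)\le-p_1(k_i,k_l)\,e_i.$$

Convexity in the second argument on $[0,k_l]$, together with $|p|\le\frac12$, gives

$$p(\lambda_i',\lambda_l')-p(\lambda_i',k_l)\le e_l/k_l.$$

There are at least $n-k_i-1$ such players $l$. In a dispute between the two deviators, the two $p$-terms sum to zero before and after. Hence

$$\sum_{i\in D}(u_i'-u_i)\le-Me+\frac E{\underline k}-c\sum_{i\in D}(x_i'-x_i). \tag{A-2}$$

Now take a block profile. The denominator of each link includes the effort of the whole block, so $\lambda_i'\le x_i'$. Since $x_i=k_i$, this gives $x_i'-x_i\ge d_i-e_i$.

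Next, a player $l\in O_i\setminus D$ can lose strength only if she belongs to the block $C$ of a second deviator $j$, with $i\notin C$. The links from $C\setminus\{j\}$ to $j$ lose at most $e_j$ in total. Each of the fewer than $|C|^2$ entries $g_{ll'}$ with $l,l'\in C\setminus\{j\}$ remains at least $|C|^2/(|C|^2+d_j)$, and so falls by at most $d_j/|C|^2$. Thus $E\le e+d$.

The right side of (A-2) is therefore at most

$$-\big(M-1/\underline k-c\big)e-\big(c-1/\underline k\big)d\le0.\qquad\blacksquare$$

**Proof of Proposition 1.** *(i)* Let $n\to\infty$ with $|a-b|\le2$. Then (2) eventually holds, $1/\underline k\to0$, and $M\to\phi/4$ by (1). So both lemmas apply once $n$ exceeds a bound depending only on $\alpha$, $\phi$ and $c$. Lemma 2 gives (C2). Since $cx_i\le n/4$, we have $\frac23\underline\delta\ge\frac43(n+\tau)\ge n+cx_i+\tau$, and Lemma 1 gives (C1).

*(ii)* Suppose a BE has two such cliques $A$ and $B$, of sizes $a\ge b$. Each player tolerates only her own clique. Otherwise, shrinking her interval would save costs and weakly raise her strength, without changing alliances or her opponents' strengths. So $g_{il}=\min\{1,x_ix_l/X\}$ within a clique of total effort $X$. We proceed in three steps.

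*Step 1: all efforts in $A$ are below $a$.* Let $r$ have the highest effort in $A$. Multiply her effort by $1-\eta$, for small $\eta>0$.

If $x_r^2>X$, her self-loop stays at one and each of her other links keeps at least a fraction $1-\eta$ of its weight. If $x_r^2\le X$, none of her links is truncated before or after the cut, so her strength equals her effort. In both cases $\lambda_r'\ge(1-\eta)\lambda_r$.

By (1), she loses at most $b\frac\phi4\log\frac1{1-\eta}$, and she saves $c\eta x_r$. Letting $\eta\to0$ gives $cx_r\le b\phi/4$. Hence $x_r<b\le a$.

*Step 2: a small effort cut by a lowest-effort member $j$ of either clique strengthens none of her allies.* For an ally $l\ne j$,

$$\lambda_l=x_l-\sum_{r\in N_l}\big(x_lx_r/X-1\big)^+.$$

If $x_lx_j>X$, all links of $l$ stay at one. Otherwise the term $r=j$ stays zero, and the other terms weakly grow as $X$ falls.

*Step 3: a profitable joint cut.* Let $i\in A$ and $j\in B$ have the lowest efforts in their cliques. By Step 1, $x_ix_l<ax_i\le X$ for all $l\in A$. So $\lambda_i=x_i$ locally, and $u_i$ is smooth in $x_i$ with derivative zero. A unilateral cut by $\eta$ thus costs $i$ only $O(\eta^2)$.

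A small unilateral cut by $\zeta$ costs $j$ at most $O(\zeta)$. It saves $c\zeta$ and is not profitable, so it must lower $\lambda_j$ by at least a positive constant times $\zeta$.

Let both cut at once. Strengths in a clique depend only on that clique's efforts, and the derivative of $p$ in its second argument is negative and continuous. By Step 2, there is $\kappa>0$ such that

$$u_i'-u_i\ge\kappa\zeta-O(\eta^2),\qquad u_j'-u_j\ge\kappa\eta-O(\zeta).$$

Both are positive for $\zeta=\eta^{3/2}$ and small $\eta$, a contradiction. $\blacksquare$

**Proof of Proposition 2.** *(i)* Take any profile with two cliques. The larger one, $A$, has at least three members, and two of them are consecutive. If not, take members $i<j$ of $A$ below its largest member. Then $i<i+1<j<j+1$, with $i+1$ and $j+1$ in the other clique. So $j$ and $i+1$ tolerate each other and are allies, a contradiction.

Each member of $A$ has $V_i\le\beta(n-3)n^\alpha$. Let two consecutive members tolerate only themselves and each other, and exert effort one. Each then has $V_i'=(n-2)w(2)\ge\beta(n-2)$, while $R_i$ falls by less than $n+c+\tau$. Both strictly gain once

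$$\beta\big[n-2-(n-3)n^\alpha\big]\ge n+c+\tau.$$

This bound does not depend on the profile.

*(ii)* Take three blocks of five. Here $\underline k=5$ and $M=9/20$, so Lemma 2 gives (C2).

The function $H(k)=(15-k)w(k)$ has its unique maximum on $[0,15]$ at $k=5$, because $\alpha/(k-\varepsilon)=1/(15-k)$ there. Initially $V_i=H(5)$, and after any deviation $V_i'\le H(k_i')$.

Suppose a deviator $i$ in block $C$ has $V_i'\ge H(5)$. Then $k_i'=5$ and $y_{il}'=5$ for every opponent $l$, so no link leaves $N_i'$. As $N_i'\subseteq C\cup D$, the set $N_i'$ contains a non-deviator of $C$, and hence all of them. If $D\subseteq C$, then $N_i'\subseteq C$. Otherwise $N_i'\supseteq C$. In both cases $N_i'=C$.

So any change of alliances strictly lowers $V_i$ for some deviator. Since $V_i/\beta$ takes finitely many values, (C1) holds for large $\beta$.

*(iii)* Proposition 1(i) supplies the two-clique BE. Appendix B constructs the overlapping one. $\blacksquare$

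## Appendix B: An overlapping equilibrium

Let $\alpha=2$, $\phi=1$, $c=1/5000$ and $n=11m$. Implied constants below are absolute.

**The profile:** Divide the players into consecutive groups $P_1,\dots,P_5$ of sizes $2m,2m,3m,2m,2m$. Each player chooses the smallest interval covering her own group and the adjacent groups. With positive efforts, the network is an ordered overlapping society, and $k_i\in\{4m,7m\}$.

Choose positive efforts, constant on groups, to minimize total effort subject to

$$x_ix_l\ge X_{il}:=\sum_{r\in N_i\cup N_l}x_r\qquad\text{for all }i\text{ and all }l\in N_i.$$

The choice $x\equiv n$ is feasible, and the constraint for $l=i$ forces $x_i\ge2m$. So a minimizer exists, with $2m\le x_i\le n^2/(2m)$. The resulting profile is saturated.

For each player, the constraints with all members of some group are tight. Otherwise her group's effort could be lowered slightly, which only relaxes the remaining constraints.

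**Condition (C2):** We use the notation of (A-2). Here $\underline k=4m$ and

$$M\ge3m\cdot\frac{4m}{(14m)^2}=\frac3{49}.$$

Links from non-deviators to deviators lose at most $e$ in total. An entry $g_{ll'}$ between non-deviators falls by at most $d/X_{ll'}\le d/(4m^2)$, and there are at most $121m^2$ such entries. Hence $E\le2(e+31d)$.

Let $\eta=\max_{i\in D}(1-x_i'/x_i)^+$, attained by $i$. A deviator in $N_i\cup N_l$ accounts for at most a fraction $1/(2m)$ of $X_{il}$. So if $\eta>0$ and $m\ge2$, each of the at least $2m-2$ tight links from $i$ to non-deviators falls to at most

$$\frac{1-\eta}{1-\eta/m}\le1-\frac\eta2.$$

Thus $e\ge m\eta/2$, which also holds if $\eta=0$. It follows that

$$\sum_{i\in D}(x_i'-x_i)\ge d-121m\eta\ge d-242e.$$

The right side of (A-2) is therefore at most

$$-\Big(\frac3{49}-\frac1{2m}-242c\Big)e-\Big(c-\frac{31}{2m}\Big)d,$$

which is nonpositive for large $m$.

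**Condition (C1):** Measure $V_i$ in units of $\beta$, so that it is an integer. It suffices to show that every change of alliances strictly lowers $V_i$ for some deviator, since (C1) then holds for large $\beta$. A deviator with zero effort loses all of $V_i>0$, so assume that efforts stay positive.

Put $S_{ir}=\sum_{l\in O_i\cap O_r}y_{il}$. The table lists $(S_{ir},\,y_{ir}^2)/m^2$. The rows for $P_4$ and $P_5$ follow by reflection.

| | $r\in P_1$ | $r\in P_2$ | $r\in P_3$ | $r\in P_4$ | $r\in P_5$ |
|---|---|---|---|---|---|
| $i\in P_1$ | (22, 0) | (16, 0) | (8, 4) | (0, 16) | (6, 16) |
| $i\in P_2$ | (22, 9) | (22, 0) | (14, 4) | (0, 16) | (0, 49) |
| $i\in P_3$ | (10, 25) | (10, 4) | (20, 0) | (10, 4) | (10, 25) |

We need three estimates.

*(a) Losing allies.* Suppose $i$ loses a set $T$ of allies. An old dispute with $l$ loses at least $|T\cap O_l|\,(y_{il}-1)$. A new dispute with $r\in T$ yields at most $(y_{ir}+1)^2$. So $V_i$ falls by at least

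$$\sum_{r\in T}\big(S_{ir}-y_{ir}^2-O(m)\big).$$

By the table, each term is at least $6m^2-O(m)$. This remains true if one link has been changed beforehand, since that alters $S_{ir}$ and $y_{ir}^2$ by $O(m)$.

*(b) Adding a link.* Linking two opponents $i$ and $j$ changes $V_i$ by $2S_{ij}-y_{ij}^2+O(m)$. By the table, this is at most $-4m^2+O(m)$ for at least one of the two.

*(c) Other players' links.* In any network, deleting a link that does not involve $i$ changes $V_i$ by $O(m)$, because it changes at most two of the numbers $y_{il}$, each by at most one.

Let $D=\{i,j\}$, regarding a unilateral deviation as one in which the second player keeps her strategy. Let $t_i$ and $t_j$ be the numbers of non-deviating allies they lose. Put $z=1$ if the link $ij$ is created or deleted, and $z=0$ otherwise. By (a) and (b), for large $m$ we can label the two so that this change alone costs $i$ at least $zm^2$. It changes $V_j$ by $O(m^2)$.

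For each deviator, apply first the change to $ij$, then her own losses, and then her partner's. For an absolute constant $L$ and large $m$, this gives

$$V_i'-V_i\le-m^2(z+t_i)+Lm\,t_j,\qquad V_j'-V_j\le-m^2t_j+Lm^2(z+t_i).$$

If neither difference is negative, then $t_j\le L(z+t_i)\le L^2t_j/m$. For $m>L^2$, this forces $z=t_i=t_j=0$, so the deviation keeps alliances. This proves (C1) for large $\beta$ and completes the proof of Proposition 2(iii). $\blacksquare$
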